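\documentclass[12pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\vol}{\operatorname{vol}}
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sol}{\mathbf{M}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fr}{\mathrm{fr}}
\newcommand{\pe}{\mathbf{e}}

\title{Programs as Open Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a threshold theorem for the smooth relaxation of Turing machines which Murfet and Troiani use to attach singularities to programs. In this relaxation any uncertainty about the motion of the head makes the entire tape diffuse. We nonetheless construct an open ball of noisy codes which performs arbitrarily long computations with polynomial slowdown, on inputs written in a repetition code. Every entry of the code is subject to error, and an adversary may move the code within the ball at every step.

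We then show that a reliable code can measure its own noise to any precision and execute the result as a program. Consequently a single finite-dimensional space of codes contains every program as an open set, and the volume of the codes consistent with given data is the algorithmic probability of the data, up to constant factors. This gives an invariance theorem for smooth program synthesis, and identifies its free energy with algorithmic complexity up to a term logarithmic in the sample size.
\end{abstract}

\tableofcontents

\section{Introduction}

A noisy Turing machine is a transition table whose entries are probability distributions. Clift and Murfet \cite{CM} showed how to execute such a table, and in \cite{CMW,MT} the space $W$ of tables becomes the parameter space of a statistical model. The aim is to understand what Bayesian inference means by a simple program, and how this compares with the answer given by Solomonoff \cite{Sol}.

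The theory so far is local. An ordinary machine is a vertex of $W$, and one studies the loss near that vertex for a fixed number of steps \cite{MT,SSMT}. Murfet and Troiani point out what this leaves open. Their treatment of error correction protects part of the machine from noise \cite[\S 7.1]{MT}. The space $W$ contains only finitely many ordinary machines, the running time is cut off, and there is no counterpart of the invariance theorem for Kolmogorov complexity \cite[Appendix A]{MT}.

In this paper we address these questions by leaving the vertices. We show that in the interior of $W$, where nothing is protected, reliable computation can continue forever. The noise then becomes a source of programs, and one fixed $W$ with its uniform prior turns out to perform Solomonoff induction.

Threshold theorems begin with von Neumann \cite{vN}. The closest to ours is the reliable Turing machine of \c{C}apuni and G\'acs \cite{CG}, which answers a question from \cite{AC} and also requires encoded inputs. It concerns a different noise model, in which a faulty move displaces the head and leaves the tape intact. In the relaxation studied here every square resamples the move independently, so a fault at the head damages the whole tape.

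On the side of inference, \cite{CMW} bounds the learning coefficient by the size of a machine whose code lies in $W$. Troiani and Murfet \cite{TM} prove that Solomonoff's distribution dominates the evidence of any computable Bayesian model. Our concern is the opposite inequality. The idea of storing a program in the digits of a real parameter is due to Siegelmann and Sontag \cite{SS}; see also \cite{CS}. In those constructions the other parameters take exact values, so they give no information about volume. Relations between priors on network weights and algorithmic probability are discussed in \cite{Bus,Mus}.

\subsection{Overview}

The paper is organised as follows.
\begin{itemize}
\item Section \ref{sec:background}: we write the relaxation in closed form and recall algorithmic probability.
\item Section \ref{sec:controllers}: we realise an arbitrary feedback law for the head by a noisy code, and describe the tape by random walks.
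\item Section \ref{sec:reliable}: we prove the threshold theorem (Theorem \ref{thm:threshold}).
\item Section \ref{sec:noise}: we show how a code can make measurements of itself whose outcomes do not depend on its input.
\item Section \ref{sec:volume}: we compute volumes (Theorem \ref{thm:volume}) and the free energy (Theorem \ref{thm:free}).
\end{itemize}

\subsubsection{Computing on a Diffusing Tape}

Information is stored in long blocks of equal symbols, which the head repaints whenever it crosses them. Finding the edge of a block after an absence of length $A$ costs an error of order $\sqrt{A}$ in its position. These errors accumulate, so every block eventually wears out and must be replaced.

The same diffusion lets us build the replacements. A head which turns only when the last faint tail of a block has vanished extends that block by $\Lambda\sqrt{A}$, where $\Lambda$ is as large as we like. We schedule these extensions with a binary counter, which makes the wear on the old blocks a convergent series. Growth then beats wear by a factor of order $\Lambda$.

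\subsubsection{Programs as Open Sets}

For a set $\cD$ of labelled inputs let $W_\cD \subseteq W$ be the set of codes which produce those labels, and let $\Sol(\cD)$ be the algorithmic probability of $\cD$. We prove that for one fixed $W$, and indeed for any sufficiently large one,
\[
c\,\Sol(\cD) \le \vol(W_\cD) \le C\,\Sol(\cD) \qquad \text{for all } \cD\,.
\]
Every Turing machine $M$, however many states it has, is simulated by an open subset of $W$ of volume at least $c\,2^{-K(M)}$, where $K$ is prefix complexity.

\section{Background}\label{sec:background}

\subsection{The Smooth Relaxation}

We write $\Delta Z$ for the simplex of distributions on a finite set $Z$, identify elements of $Z$ with vertices, and use the $\ell^1$ norm. Let $\Sigma$ and $Q$ be finite ordered sets of symbols and states. The first symbol is the blank $\Box$. The set $Q$ contains an initial state, and we take its last two elements to be the output states, named $0$ and $1$. The space of noisy codes is
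\[
W = \prod_{(\sigma,q)} \Delta\Sigma \times \Delta Q \times \Delta\{L,S,R\}\,,
\]
and $\vol$ is Lebesgue measure on $W$, normalised to have total mass one.

A configuration consists of distributions $\tau_i \in \Delta\Sigma$ for $i \in \mathbb{Z}$, indexed relative to the head, and a distribution $s \in \Delta Q$. We call $\tau = \tau_0$ the \emph{reading}. The staged pseudo-UTM of \cite[\S 5.1, Appendix C]{MT} scans the tuples $(\sigma_j,q_j)$ in lexicographic order. Tuple $j$ matches with probability $m_j = \tau(\sigma_j)s(q_j)$, independently of the others, and the last match is executed. If nothing matches then nothing changes. Put
\[
a_j = m_j \prod_{k>j}(1-m_k)\,, \qquad a_X = \prod_k (1-m_k) \le 1/e\,.
\]
The symbol written, the new state and the direction have the laws
\begin{equation}\label{eq:head}
\rho = \sum_j a_j w_j^{\rm sym} + a_X\tau\,,\quad
s' = \sum_j a_j w_j^{\rm state} + a_X s\,,\quad
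\delta = \sum_j a_j w_j^{\rm dir} + a_X S\,.
\end{equation}
With $\tilde\tau_0 = \rho$ and $\tilde\tau_i = \tau_i$ for $i \ne 0$, the new tape is
\begin{equation}\label{eq:tape}
\tau_i' = \delta_L\tilde\tau_{i-1} + \delta_S\tilde\tau_i + \delta_R\tilde\tau_{i+1}\,.
\end{equation}
These two equations are all that we use about the relaxation. Superscripts denote time.

\subsection{Inputs and Verdicts}\label{sec:inputs}

Fix a padding constant $n_*$. Given $x \in \{0,1\}^*$ let $k = 3(|x|+n_*)$, and number the letters of the word $\#^{k-|x|-1}\,x\,\$$ from $k+1$ to $2k$. Tag each letter with its number modulo $3$, and repeat it $(2k)^{16}$ times. The run on input $x$ starts in the initial state, with the head on the first symbol of this string. We write $p_t(y|x,w)$ for the probability of the state $y$ after $t$ steps.

\begin{definition}
The \emph{verdict} of $w$ on $x$ is the first $y \in \{0,1\}$ for which $p_t(y|x,w)$ exceeds $1/2$, if there is one. For a set $\cD$ of pairs $(x,y)$, let $W_\cD$ be the set of codes whose verdict on $x$ is $y$ for all $(x,y) \in \cD$.
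\end{definition}

\subsection{Algorithmic Probability}

Fix an oracle machine $\mathcal{O}$ which is universal in the following sense: for each oracle machine $B$ there is a word $b$ such that $\mathcal{O}^{b\omega}$ simulates $B^\omega$, with polynomial overhead, for all $\omega \in \{0,1\}^{\mathbb{N}}$. For uniformly random $\omega$ put
\[
\Sol(\cD) = \Pr\big[\,\mathcal{O}^\omega(x) = y \text{ for all } (x,y) \in \cD\,\big]\,.
\]
When the inputs are $1,\ldots,n$ this is, up to constant factors, Solomonoff's probability of the string of labels \cite{Sol,ZL}. If a machine $M$ is consistent with $\cD$ then $\Sol(\cD) \ge c\,2^{-K(M)}$.

\subsection{Constants}

The construction depends on constants which are chosen in the order
\[
\Lambda,\quad 1/h,\quad 1/\eps,\quad D,\quad T,\quad J,\quad 1/r,\quad n_*\,,
\]
each sufficiently large in terms of those before it. We put $\beta = e^{-\Lambda^2}$ and $\alpha = 1-1/e$. A constant is \emph{absolute} if it depends on none of these. The constants implied by $O(h)$ and $O(\eps)$ are absolute. Those implied by $O(r)$ may depend on the earlier choices. Asymptotic notation in a variable $n \ge n_*$ may depend on everything except $n_*$, and is uniform in the input and the noise.

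\section{Controllers}\label{sec:controllers}

Because a symbol is resampled whenever it is read, a machine can estimate the distribution under its head. It can therefore act on any continuous function of that distribution. This section makes that precise, using Bernstein's approximation argument.

\subsection{The Code of a Controller}

\begin{definition}
A \emph{controller} consists of symbols $c_0,H_0,H_1$ and Lipschitz maps $f: \Delta\Sigma \to \Delta\Sigma$ and $g: \Delta\Sigma \to \Delta\{L,S,R\}$ with $g_L+g_R \le h$. The map $f$ may depend affinely on a parameter $\theta \in [-\frac12,\frac12]$.
\end{definition}

Let $Q$ contain the \emph{urn states} $(j,U) \in \{1,\ldots,J\} \times \Sigma^D$, ordered first by $j$, together with the initial state, the output states and any number of spare states. Write $\hat U \in \Delta\Sigma$ for the empirical distribution of $U$. The code $w_\theta$ of the controller is as follows. Whenever an urn state is entered, $j$ is chosen uniformly.
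\begin{itemize}
\item In state $(j,U)$, reading $\sigma$: write with law $f(\hat U)$, move left and right with probabilities $g_L(\hat U)/\alpha$ and $g_R(\hat U)/\alpha$, and replace a uniformly chosen entry of $U$ by $\sigma$.
\item In the initial state or a spare state: write $c_0$, stay, and enter the urn $c_0^D$.
\item In the output state $y$: write $H_y$ and stay. Remain in state $y$ if the symbol read is $H_y$, and otherwise enter the urn $H_y^D$.
\end{itemize}

\begin{definition}
Let $W' \subseteq W$ consist of the codes in which every tuple with an urn state gives probability at least $1/4$ to each output state. A run is \emph{admissible} if at each step it uses a code
\begin{equation}\label{eq:param}
w = (1-r)\,w_\theta + r\,w'\,, \qquad w' \in W'\,,
\end{equation}
where $\theta$ is fixed and $w'$ may vary from step to step. It is \emph{autonomous} if $w'$ is also fixed.
\end{definition}

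From here on we count time from the end of the first step. Define a diffeomorphism $\Gamma$ of $\Delta\Sigma$ by
\[
\Gamma(\tau)(\sigma) = \alpha^{-1}\big(e^{-\tau(>\sigma)} - e^{-\tau(\ge\sigma)}\big)\,,
\]
where $\tau(>\sigma)$ is the mass of the symbols after $\sigma$. Then $0.58\,\tau \le \Gamma(\tau) \le 1.59\,\tau$ coordinatewise. Given a run, define the \emph{filter} $\pi^t$ and the \emph{error} $E^t = (E^t_1,E^t_2)$ by $\pi^0 = c_0$ and
\begin{gather}
\pi^{t+1} = \pi^t + \tfrac{\alpha}{D}\big(\Gamma(\tau^t)-\pi^t\big)\,,\label{eq:filter}\\
\rho^t = (1-\alpha)\tau^t + \alpha f(\pi^t) + E^t_1\,, \qquad \delta^t = g(\pi^t) + E^t_2\,.\label{eq:error}
\end{gather}
We say that the head \emph{paints} with $f(\pi^t)$. We take $T$ so large that $(1-\alpha/D)^{T/2} \le \eps$.

\begin{lemma}\label{lem:c0}
Consider an admissible run in which $\tau^{t'}(H_0),\tau^{t'}(H_1) \le 1/2$ for all $t' \le t-2T$. Then $|E^t| \le \eps$, the urn states have probability $1-O(r)$ at time $t$, and $\E|\hat U-\pi^t| \le \eps$.
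\end{lemma}
\begin{proof}
Regard the readings as a given sequence. Let $\cV \subseteq \mathbb{R}^Q$ be the space of vectors which are supported on urn states and independent of $j$. If $r=0$ then $s^t$ remains in $\cV$, say $s(j,U) = \nu(U)/J$. As $J \to \infty$,
\[
a_X \longrightarrow 1-\alpha\,, \qquad
\sum_j a_{\sigma,(j,U)} \longrightarrow \nu(U)\,\tau(\sigma)\,e^{-\tau(>\sigma)}\!\int_0^1 e^{-z\tau(\sigma)}dz = \alpha\,\Gamma(\tau)(\sigma)\,\nu(U)\,.
\]
These polynomials in $(\tau,\nu)$ converge locally uniformly for complex arguments, so their derivatives converge too.

In the limit we obtain a Markov chain, which with probability $\alpha$ replaces a random entry of $U$ by a sample from $\Gamma(\tau^t)$. Its outputs are $\rho = (1-\alpha)\tau + \alpha\E f(\hat U)$ and $\delta = \E g(\hat U)$. The conditional mean of $\hat U^{t+1}$ given $\hat U^t$ obeys \eqref{eq:filter}, and the increments are $O(1/D)$. Hence $\hat U^t$ has mean $\pi^t$ and variance $O(1/D)$, which proves the estimates for the chain.

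Two copies of the chain can be coupled so as to agree once every entry has been replaced. So a fixed number of steps contracts distances between laws by a factor $1/4$, whatever the readings. For large $J$ the same number of steps contracts $\cV \cap \Delta Q$ by $1/3$, and the trajectory stays uniformly close to that of the chain.

Now let $r>0$, and let $P$ be the projection with kernel $\cV$ which subtracts the average over $j$. By \eqref{eq:head},
\begin{equation}\label{eq:transverse}
Ps' = a_X\,Ps + \sum_{y} a_{H_y,y}\cdot y + O(r)\,, \qquad a_{H_y,y} \le \tau(H_y)\,s(y)\,.
\end{equation}
Thus the coordinates of $Ps$ other than $s(0),s(1)$ are always $O(r)$. Since $1/e+1/2<1$, so is $s(y)$ for as long as $\tau(H_y) \le 1/2$. The run is then an $O(r)$-pseudo-orbit of the contracting system on $\cV$, and stays within $O(r)$ of the true orbit. The last $2T$ steps are covered by continuity.
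\end{proof}

In Section \ref{sec:noise} we also need the error to vary slowly.

\begin{lemma}\label{lem:c1}
Let $\cK \subseteq \Delta\Sigma$ be a compact convex set on which $H_0$ and $H_1$ have mass at most $1/4$, and near which $f$ and $g$ are smooth. Fix $w'$. If the reading is held at a value $\tau$ with $\Gamma(\tau) \in \cK$, then the state converges, and the limiting error $E(\tau,\theta)$ has norm at most $\eps$ and is $\eps$-Lipschitz in $(\tau,\theta)$. In an autonomous run as in Lemma \ref{lem:c0}, with $\Gamma(\tau^{t'}) \in \cK$ for $t-k \le t' \le t$,
\[
|E^t - E(\tau,\theta)| \le \eps \max_{t-k \le t' \le t}|\tau^{t'}-\tau| + Ce^{-ck}\,,
\]
where $C,c>0$ do not depend on the run.
\end{lemma}
\begin{proof}
For $r=0$ the Jacobian of $s \mapsto s'$ at a point of $\cV$ preserves $\cV$. By \eqref{eq:transverse} it has norm at most $1/e+1/2$ on the quotient. Products of these Jacobians therefore decay exponentially, uniformly in the readings. This property persists for small $r$ on the invariant convex set $|Ps| \le O(r)$.

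It follows that the state converges. It also follows that, at a cost $Ce^{-ck}$, we may replace the state and the filter at time $t-k$ by their stationary values. Interpolating linearly between $\Gamma(\tau^{t'})$ and $\Gamma(\tau)$, it remains to show that
\begin{equation}\label{eq:derivs}
|\partial E^t/\partial\theta| + \sum_{t' \le t}\big|\partial E^t/\partial\Gamma(\tau^{t'})\big|
\end{equation}
is small. The tail of the sum is small uniformly in $J$ and $r$. So it is enough to treat the Markov chain.

In the chain the first term is $\alpha|\E\,\partial_\theta f(\hat U)-\partial_\theta f(\pi^t)|$, which tends to zero as $D \to \infty$. The term $t'=t$ vanishes. For $t'<t$, an entry is inserted at time $t'$ and survives to time $t$ with probability $\alpha(1-\alpha/D)^{t-1-t'}$. Conditioning on this event changes the replacement rate of the other entries by a factor $1+O(1/D)$, so $\hat U^t$ still concentrates at $\pi^t \in \cK$. Changing the entry from $\sigma'$ to $\sigma$ changes $\hat U^t$ by $(\sigma-\sigma')/D$. Hence the derivative of $\E f(\hat U^t)$ in the direction $\sigma-\sigma'$ is
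\[
\tfrac{\alpha}{D}\big(1-\tfrac{\alpha}{D}\big)^{t-1-t'}\big(df_{\pi^t}(\sigma-\sigma') + o(1)\big)\,,
\]
uniformly as $D \to \infty$. Without the $o(1)$ this is the derivative of $f(\pi^t)$. The same holds for $g$. The prefactors sum to at most one, so \eqref{eq:derivs} tends to zero.
\end{proof}

\subsection{Traces}

Given a run, let $\xi^t \in \{-1,0,1\}$ be independent random variables with laws $\delta^t$. Put
\[
X^t = \sum_{t'<t}\E\,\xi^{t'}\,, \qquad V^t = \sum_{t'<t}\operatorname{Var}\xi^{t'}\,.
\]
The \emph{location} of square $i$ at time $t$ is $X^t+i$. The head \emph{drifts right} when $g(\pi^t) = hR+(1-h)S$, and similarly to the left. While it drifts, $V$ grows by between half and twice the distance travelled.

\begin{definition}
The \emph{trace} of square $i$ at time $t$ is the walk $Y^t=i$, $Y^{t'} = Y^{t'+1}+\xi^{t'}$, run backwards in time. It \emph{meets the head} at time $t'<t$ if $Y^{t'}=0$. At each meeting it is stopped with probability $\alpha$, and then receives a symbol with law $f(\pi^{t'})$. If it is never stopped it receives the input symbol of square $Y^0$, or $c_0$ if $Y^0=0$.
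\end{definition}

\begin{lemma}\label{lem:trace}
For as long as $|E^t| \le \eps$ the following hold.
\begin{itemize}
\item[(i)] The law of the symbol received is within $3\eps$ of $\tau^t_i$. A trace which meets the head is stopped before leaving it with probability at least $1-h$.
\item[(ii)] Over a period in which $V$ grows by $A$, the location of a trace stays within $z\sqrt A$ of its final value with probability at least $1-z^{-2}$. Its displacement divided by $\sqrt A$ has distribution function within $O(A^{-1/2})$ of the standard Gaussian.
\item[(iii)] For $a>0$ and $0<b\le 1/2$, the probability that at some time $t'$ the trace is $a+b(V^t-V^{t'})$ or more to the left of its final location is at most $e^{-ab}$.
\item[(iv)] The trace of the square just ahead of a drifting head meets the head during the present drift with probability at most $2\eps/h$.
\end{itemize}
\end{lemma}
\begin{proof}
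For (i), iterate \eqref{eq:tape} and \eqref{eq:error}. The errors contribute at most $\eps/\alpha$, and the first step of the run contributes $O(r)$. A trace leaves the head with probability at most $h+\eps$ per step, so it escapes with probability at most $(1-\alpha)(h+\eps)/\alpha \le h$.

The location has independent centred increments $\xi^{t'}-\E\xi^{t'}$, bounded by $2$. So (ii) consists of the Kolmogorov and Berry--Esseen inequalities. Part (iii) follows from the exponential supermartingale, using $e^z \le 1+z+z^2$ for $|z| \le 1$. For (iv), during a drift to the right $(\eps/(h-\eps))^{Y}$ is a supermartingale.
\end{proof}

\section{Reliable Computation}\label{sec:reliable}

\subsection{Painters}

We first describe the discrete machine which the head will imitate. Each of its cells will be a long block of tape squares.

\begin{definition}
A \emph{painter} works on a finite row of consecutively numbered cells. The \emph{colour} of cell $k$ is $k$ modulo $3$. The painter has finitely many \emph{modes}, each with a direction and a colour, and two further \emph{terminal} modes, one for each output. A \emph{move} crosses one cell, in a mode of that colour, and the cell afterwards contains that mode.

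At the end of a move in mode $c$ the painter sees the content $\gamma$ of the next cell. The pair $(c,\gamma)$ determines a new mode, which either \emph{enters} the next cell, or \emph{bounces} and recrosses the present one, or is terminal. The modes used for moving right in the last cell are used nowhere else, and are of three kinds.
\begin{itemize}
\item A \emph{push} mode ends in a bounce. It never begins with one.
\item A \emph{plain} mode ends in a bounce, or in a \emph{birth}, which creates a new last cell and enters it in a push mode.
\item A \emph{probe} mode observes a sign $\pm$ and continues in one of two push modes. The sign is specified in Section \ref{sec:noise}.
\end{itemize}
\end{definition}

Note that $\gamma$ always has the direction opposite to $c$. We regard the input letters as left-moving modes which are never entered. A mode can carry a tape symbol and a control state, so painters simulate one-tape Turing machines with constant overhead. By counting moves modulo $3$ we may assume that the graph of transitions has no cycles of length one or two.

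\subsection{The Controller of a Painter}

The alphabet contains two symbols $c^+,c^-$ for each mode $c$, and $\pi(c)$ means their total mass. The blank comes first, then the left-moving symbols, then the terminal symbols and any unused ones, and finally the right-moving symbols. We let $c_0$ and $H_y$ be the positive symbols of the starting mode and of the terminal mode $y$. Put
\[
c[v] = \tfrac{1+v}{2}\,c^+ + \tfrac{1-v}{2}\,c^-\,.
\]
Let $\chi$ be the continuous function which is $0$ on $(-\infty,1]$, is $1$ on $[2,\infty)$ and is linear in between. Each mode has a \emph{bias} $b_c(\pi) \in [-1,1]$. For terminal modes it is $2\chi(10\pi(c)-7)-1$. For the others it is $1$, with the exceptions introduced in Section \ref{sec:noise}. Let $g_c$ be the drift in the direction of $c$, and $g_c = S$ for terminal modes.

Each transition $c \to c'$ has a \emph{trigger}, a piecewise linear function of $\pi$ with values in $[0,1]$. The \emph{detector} of a set $Z$ of symbols is $\chi(10\pi(Z)/h)$.
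\begin{itemize}
\item A transition caused by $\gamma$ is triggered by the detector of $\gamma$. If several $\gamma$ cause it, we take the maximum.
\item A plain mode is triggered by the detector of $\Box$.
\item The trigger of a probe for the sign $\pm$ is the minimum of the detector of $\Box$ and that of the left-moving symbols with this sign.
\item The trigger of a push is $0$ for $\pi(\Box) \le B(1-3\beta)$, is $1$ for $\pi(\Box) \ge B(1-2\beta)$, and is linear in between. Here
\[
B(u) = \frac{1}{e\alpha}\Big(\exp\frac{hu}{1-(1-h)(1-\alpha)}-1\Big)\,.
\]
\end{itemize}

Where $\pi(c) \ge 0.9$ and all triggers of $c$ vanish, put $f = c[b_c]$ and $g = g_c$. Where $\pi(c)+\pi(c') \ge 0.9$ and all triggers of $c$ and $c'$ vanish except possibly the trigger $\mathrm{tr}$ of $c \to c'$, put
\begin{align*}
f &= (1-d)\,c[b_c] + d\,c'[b_{c'}]\,, & d &= \max\{\mathrm{tr},\,\chi(10\pi(c'))\}\,,\\
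g &= (1-d')\,g_c + d'\,g_{c'}\,, & d' &= \chi(\pi(c')/0.3)\,.
\end{align*}
If two of these regions meet, they have exactly one mode $c$ in common. On the intersection $c$ has mass at least $0.8$, the other modes involved have mass at most $0.1$, and all triggers of $c$ vanish. So both definitions give $c[b_c]$ and $g_c$. The regions are finite unions of polytopes, so $f$ and $g$ are Lipschitz on their union. We extend them to a computable controller.

A detector is \emph{quiet} if $Z$ is not being painted and has mass at most $1/50$ on both squares next to the head. It is \emph{loud} if the head drifts and $Z$ has mass at least $2/5$ on the square ahead. For a head drifting right, the push trigger is quiet if the square ahead is blank with probability at most $1-4\beta$, and loud if this probability is at least $1-\beta$. The head is \emph{settled} in $c$ if $\tau(c) \ge 1-2h$ and $\pi(c) \ge 1-4h$.

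\begin{lemma}\label{lem:switch}
A detector or push trigger is $0$ after $T$ quiet steps, and $1$ after $T$ loud steps.

Suppose the head is settled in $c$. It remains so, painting only $c$, while the triggers of $c$ vanish. Suppose now that all triggers of $c$ and $c'$ vanish except that of $c \to c'$. Then only $c$ and $c'$ are painted, the head keeps drifting until $\pi(c') \ge 0.3$, and at most $T$ steps later it is settled in $c'$. The level $0.3$ is reached at the latest when the trigger has been $1$ for $T$ steps.
\end{lemma}
\begin{proof}
For a quiet detector, $\tau'(Z) \le (1-\alpha)\tau(Z)+h/50+O(\eps)$, which leads to $\pi(Z) \le 0.06h$. For a loud one $\tau(Z) \ge 0.4h-O(\eps)$, which leads to $\pi(Z) \ge 0.22h$. If the square ahead is blank with probability $u$ then $\tau'(\Box) = (1-h)(1-\alpha)\tau(\Box)+hu+O(\eps)$. Also $\Gamma(\tau)(\Box) = (e^{\tau(\Box)}-1)/(e\alpha)$. These maps and the filter are monotone, and the stationary value of $\pi(\Box)$ is $B(u)+O(\eps)$. This proves the first claim.

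The mass $z$ which $\tau$ gives to any set of unpainted symbols satisfies $z' \le (1-\alpha)z+h+2\eps$. So the bound $2h$ for $\tau$, and the bound $4h$ for $\pi$, are preserved, and are reached within $T$ steps from any starting point. Hence $\pi$ stays in the region where the displayed formulas apply.

Once $\pi(c') \ge 0.3$ it stays above $0.2$ for five steps, during which only $c'$ is painted. After these steps $\Gamma(\tau)(c') \ge 0.9$. So $\pi(c')$ never returns to $0.2$, and the head settles in $c'$. Finally, while the trigger is $1$ only $c'$ is painted, which gives the last claim.
\end{proof}

A weak signal may leave the controller undecided for a long time. This does no harm, because an undecided head keeps moving towards a stronger signal.

\subsection{The Schedule}

The blocks of the input are the cells $k+1,\ldots,2k$. The painter walks right until it sees $\$$, and then works in \emph{rounds} $n = 2k, 2k+1,\ldots$ At the start of round $n$ the last cell is $n$, and all existing cells are called \emph{finished}. Let $N=2^\ell$ be determined by $n^8 \le \Lambda N < 2n^8$. The round has two phases.

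The \emph{work phase} consists of at most $n^2$ moves, in cells with index above $n/2+2$. It does not enter the last cell, except for the experiments of Section \ref{sec:noise}. This is enough time to maintain $n$ in binary, mark off $\ell$ cells, shift the tape of a simulated Turing machine to the right, and simulate one step in every fourth round.

The \emph{growth phase} begins with the birth of cell $n+1$. The painter then increments a binary counter $N$ times, starting from zero. Bit $j$ of the counter is kept in cell $n-j$. After each increment the painter returns to the last cell and pushes. If the $i$th increment has $\nu(i)$ carries then it takes at most $2\nu(i)+4$ moves, and $\sum_{i' \le i}\nu(i') \le i$.

\begin{proposition}\label{prop:simulate}
In every admissible run the head performs the moves of the painter, until it reaches a terminal mode. Round $n$ is complete after $O(n^{25})$ steps.
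\end{proposition}

The proof occupies the next subsection. Until a terminal mode is reached the symbols $H_y$ are not painted. So by induction on time Lemmas \ref{lem:c0} and \ref{lem:trace} both apply.

\subsection{Wear and Growth}

We attach to each boundary between cells an interval of locations, its \emph{zone}, which contains all changes of mode made there so far. Initially the zones are the unit intervals between input blocks. The \emph{gap} of a cell is the distance between its two zones, and its \emph{length} includes the zones. Paint belonging to a cell is only ever applied within this length.

At the right end, let $F$ be the furthest location reached in the most recent push. Initially $F$ is the end of the input. The \emph{end zone} is $[F-3T,F]$, enlarged at each subsequent bounce in a plain mode.

Put $G = 10^4n^{16}$. We show that throughout round $n$
\begin{equation}\label{eq:sizes}
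\text{all cells have length} \le G\,, \qquad \text{each finished cell $k$ has gap} \ge k^{16}/16\,.
\end{equation}
We argue up to the first time at which this could fail. Until then a move adds at most $3G$ to $V$. So a round adds at most $20NG$, and $V = O(n^{25})$. By Lemma \ref{lem:trace}(ii),
\begin{equation}\label{eq:global}
\text{a trace stays within $n^{13}$ of its final location with probability } 1-o(1)\,,
\end{equation}
over the entire past. In particular, away from the first cell, a trace which is ever to the left of the head is blank with probability at most $h+o(1)$.

\begin{lemma}\label{lem:end}
Let $A \ge G$ bound the growth of $V$ since the start of the most recent push.
\begin{itemize}
\item[(a)] There is a time during each push at which every trace to the right of the head has probability at most $5\beta$ of receiving a non-blank symbol.
\item[(b)] The detector of $\Box$ is quiet more than $10\sqrt A+1$ to the left of the end zone. It is loud more than $10\sqrt A+1$ to the right of the end zone, while the head drifts.
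\item[(c)] If $V$ has grown by $A' \ge n^{16}/32$ since the head was at $F$, then the push trigger is quiet at all locations up to $F+\Lambda\sqrt{A'}$.
\item[(d)] Consider a period in which $V$ grows by $V'$ and $j$ rightward drifts reach the last cell. The furthest location reached increases by at most
\[
2\Lambda j\sqrt G + \Lambda V'/\sqrt G + O(n^{13})\,.
\]
\end{itemize}
Before the first push, $A$ and $A'$ are measured from time $0$.
\end{lemma}
\begin{proof}
(a) Since the push ends, at some time the square ahead is blank with probability above $1-4\beta$. By Lemma \ref{lem:trace}(i), its trace meets the head or starts in the input with probability at most $5\beta$. Traces of different squares move in parallel, so the same bound holds further to the right.

(b) With probability $0.99$ a trace stays within $10\sqrt A$ of its final location back to the start of that push. In the first case it was then to the left of the head when the head was at $F$. In the second case, by Lemma \ref{lem:trace}(iv), it has with high probability stayed to the right of the head, and (a) applies. Before the first push, the trace simply starts inside or outside the input.

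(c) By the Berry--Esseen bound, the trace was to the left of $F$ at the time in question with probability at least the Gaussian tail at $\Lambda$, less $o(1)$. For large $\Lambda$ this exceeds $10e^{-\Lambda^2} = 10\beta$.

(d) Let the period begin at $t_0$, with furthest location $F_0$, and let $j(t)$ count the drifts begun by time $t$. Put
\[
\ell^t = F_0 + n^{13} + 2\Lambda\sqrt G\,j(t) + \Lambda(V^t-V^{t_0})/\sqrt G\,.
\]
We claim inductively that $X^t \le \ell^t+3T$. Suppose a drifting head has $X^t \ge \ell^t$, and consider the trace of the square ahead. It meets the head during the present drift with probability at most $2\eps/h$. It meets the head earlier in the period with probability at most $\beta^2+o(1)$, by Lemma \ref{lem:trace}(iii) with $a = 2\Lambda\sqrt G-3T$ and $b = \Lambda/\sqrt G$. It reaches $F_0$ with probability $o(1)$, by \eqref{eq:global}. So the push trigger and the detector of $\Box$ are loud. They remain loud, since the head is faster than $\ell^t$, and the head turns within $3T$ steps.
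\end{proof}

\begin{lemma}\label{lem:visit}
Suppose the head is settled in $c$ and moves towards the zone $Z$ between two cells. Let $t_0$ be the time at which it began its last move in the cell beyond $Z$, or $t_0=0$ if there was none. Let $A$ be $10G$ plus the growth of $V$ from $t_0$ to the start of the present move. If both cells have gap at least $40\sqrt A$, then the head settles in the correct next mode $c'$, and it suffices to enlarge $Z$ by $11\sqrt A$ on each side.
\end{lemma}
\begin{proof}
Consider the trace of a square next to the head. Its \emph{window} is the interval of radius $10\sqrt A$ about its final location. It stays in the window back to time $t_0$ with probability $0.99$. In each case below the exceptional probabilities add up to at most $0.01+h+5\beta+O(\eps)+o(1) < 1/50$.

We first show that the triggers of $c$ are quiet at distances above $10\sqrt A+1$ from $Z$. They detect only symbols with the colour of the next cell. At distances above $n^{15}$ the claim follows from \eqref{eq:global}, since any other cell of that colour lies behind a finished cell. At smaller distances, a trace which meets the head in its window after $t_0$ receives the colour of the present cell. If it stays in its window without meeting the head, then the head has not swept the window since $t_0$. This is possible in two situations. If $t_0=0$, the trace receives the input symbol of the present cell. If the present cell is unfinished, the trace was to the right of the head throughout the last push, and Lemma \ref{lem:end}(a) applies.

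Now let the head be within $20\sqrt A$ of $Z$. Since $t_0$ it has crossed both gaps, and so has swept the window; if $t_0=0$ the input serves instead. The trace therefore receives a symbol placed in its window at or after $t_0$. Such a symbol has the colour of the present cell, or belongs to $c'$, or belongs to the content $\gamma$ of the next cell. So every trigger of $c$ and $c'$ is quiet, apart from the detector of $\gamma$.

Finally suppose the head drifts more than $10\sqrt A+1$ past $Z$. Earlier bounces took place inside $Z$. By Lemma \ref{lem:trace}(iv), the trace of the square ahead therefore receives $\gamma$ with probability at least $0.9$, and the detector of $\gamma$ is loud. By Lemma \ref{lem:switch} the transition is complete within a further $3T = o(\sqrt A)$ steps.
\end{proof}

We call $A$ the \emph{age} of this \emph{visit} to $Z$.

\begin{proof}[Proof of Proposition \ref{prop:simulate}]
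We must check births, the hypothesis of Lemma \ref{lem:visit}, and \eqref{eq:sizes}. Here $C$ denotes absolute constants.

\emph{Births.} At a birth the end zone has length $3T$, and in Lemma \ref{lem:end} we have $A \le CA'$. By (b) and (c), for large $\Lambda$, the head settles in the push mode within $11\sqrt A$ of the end zone, while the push trigger is still quiet. This neighbourhood becomes the zone between cells $n$ and $n+1$. By (c) the new cell starts with gap at least $\frac12\Lambda\sqrt{A'} \ge \Lambda n^8/12$.

\emph{Growth.} Between two pushes the head crosses cell $n$ twice, so $A' \ge n^{16}/16$. Each push thus gains at least $\Lambda n^8/4$, and the phase gains at least $n^{16}/4$. By (d) it gains at most $23\Lambda N\sqrt G \le 0.46\,G$.

\emph{Room.} All ages are $O(n^{25})$, so finished cells satisfy the hypothesis of Lemma \ref{lem:visit}. In the $i$th increment, the two visits to the left zone of the new cell have age at most $C(1+\nu(i))G$. Over the first $i$ increments the square roots of these ages sum to at most $Cin^8$. Before the $i$th increment the cell has gained at least $i\Lambda n^8/12$. So for large $\Lambda$ the new cell satisfies the hypothesis too.

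\emph{Wear.} The zone between cells $k$ and $k+1$ is visited only in rounds $n \le 2k$. Work phases, together with the first two visits of each growth phase, account for $O(k^3)$ visits. These enlarge the zone by $O(k^3 \cdot k^{12.5}) = o(k^{16})$.

Consider the remaining visits in the growth phase of round $n = k+j$. There are at most $CN/2^j$ of them. The head crosses the boundary on every visit from the left, and on at least every second visit from the right. Hence each instant is counted in at most three of their ages, and the ages sum to at most $CNG$. By Cauchy--Schwarz these visits enlarge the zone by at most
\[
C\sqrt{N/2^j}\,\sqrt{NG} \le C\,2^{-j/2}\,k^{16}/\Lambda\,.
\]
Summing over $j$, for large $\Lambda$ the zone never becomes longer than $k^{16}/100$. With the bounds on growth this gives \eqref{eq:sizes}, with room to spare.

The head drifts for all but $T$ steps of each move. So the time bound follows from $V = O(n^{25})$.
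\end{proof}

\subsection{Halting}

So far the state has been spread over many urn states. We must now gather it into one output state. We use the fact that later tuples overwrite earlier ones.

\begin{lemma}\label{lem:halt}
Suppose that in an admissible run the head settles in the terminal mode $y$ at time $t_*$. Suppose the tuple $(H_y,y)$ of $w'$ always gives probability at least $1-\zeta$ to each of $H_y$, $y$ and $S$, where $0<\zeta\le1$. Then $s^t(1-y) = O(r)$ for all $t$, and
\[
1-s^t(y) \le O(r\zeta) + Ce^{-c(t-t_*)}\,,
\]
where $C,c>0$ do not depend on the run.
\end{lemma}
\begin{proof}
Write $z = s(y)$, $\bar z = s(1-y)$ and $u = 1-\tau(H_y)$. Let $B$ be the fraction of the entries of $U$ which differ from $H_y$, and let $b = \E[B^2]$, conditional on the state being an urn state. We will have $\tau(H_{1-y}) \le 1/2$ throughout, so $\bar z = O(r)$ by \eqref{eq:transverse}. Choose absolute constants $\eps_1 \ll \eps_0 \ll 1$.

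The symbol $H_y$ is painted only after the terminal mode has mass $0.8$ in $\pi$. Within $2T$ steps of this, $\tau(H_y)$ and $\pi(H_y)$ are $1-O(\eps)$. Lemma \ref{lem:c0} still applies at that time, and gives
\begin{equation}\label{eq:hold}
b \le \eps_1\,, \qquad u \le 400\eps_1\,.
\end{equation}

We claim that \eqref{eq:hold} persists while the urn states have mass at least $\eps_0$. An urn with $B \le 0.1$ writes $H_y$ and stays, as does the state $y$. Hence $u' \le u/e+200b+O(r) \le 400\eps_1$.

By \eqref{eq:transverse} the urn part of $s$ is within $O(r)$ of $\cV$. So, up to an error which vanishes with $1/J$ and $r$, the next conditional law of $U$ is a mixture of three laws: the present one, the point $H_y^D$, and the present one with a random entry replaced by an independent symbol. Let $p$ be the weight of the third, and $\nu$ the probability that the new symbol is not $H_y$. By \eqref{eq:head} we have $p \ge c_1$ and $p\nu \le C_1u$, where $c_1,C_1$ depend only on $\eps_0$. Up to the same error,
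\[
b' \le \Big(1-\frac{2p}{D}\Big)b + \frac{2p\nu\sqrt b}{D} + \frac1{D^2}
\le \eps_1 - \frac{2c_1\eps_1-800C_1\eps_1^{3/2}}{D} + \frac1{D^2} < \eps_1\,.
\]
This proves the claim.

During this period $z \ge r/10$ at the outset, because $w' \in W'$. Also $a_{H_y,y} \ge z(1-2u-\bar z)$. All other tuples match with small probability, so $a_X \ge (1-z)/3$. Therefore
\[
z' \ge (1-r)\,a_{H_y,y}+a_Xz \ge (1+\eps_0/4)\,z\,,
\]
and the period ends after a bounded time.

From then on put $m = 1-z-\bar z$ and $\Phi = m+2u+6\bar z$, so that initially $\Phi \le 2\eps_0$. A tuple $(H_y,q)$ with $q \notin \{0,1\}$ is overwritten by $(H_y,y)$, so these tuples have total weight $O(\Phi^2)$. So do the tuples in which both the symbol and the state are wrong, and the term $a_X$ adds $O(\Phi^2)$ to each error. The tuples $(\sigma,y)$ with $\sigma \ne H_y$ have weight at most $u$; they write $H_y$, stay, and enter an urn. The tuple $(H_y,1-y)$ has weight at most $\bar z$; it stays and enters an urn. Up to $O(\Phi^2+r\Phi+r\zeta)$, with absolute constants, we thus have $\bar z'=0$, $u' \le \bar z$ and $m' \le u+\bar z$. For small $\eps_0$ this gives $\Phi' \le \frac34\Phi+O(r\zeta)$.
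\end{proof}

\subsection{The Threshold Theorem}

\begin{theorem}\label{thm:threshold}
Let $M$ be a one-tape Turing machine with outputs in $\{0,1\}$, and let $\eta>0$. There exist $\Sigma$, $Q$, $n_*$, a constant $C$ and an open ball in the interior of $W$ with the following property. Let $x$ be any input, and at each step use an arbitrary code from the ball.
\begin{itemize}
\item If $M$ halts on $x$ after $t$ steps with output $y$, then the state $y$ has probability at least $1-\eta$ at all times after $C(t+|x|+1)^{25}$.
\item If $M$ does not output $y$ on $x$, then the state $y$ has probability at most $\eta$ at all times.
\end{itemize}
\end{theorem}
\begin{proof}
Take a painter which follows the schedule and simulates $M$ in its work phases. For fixed $\theta$, the codes \eqref{eq:param} contain an open ball. Apply Proposition \ref{prop:simulate}, Lemma \ref{lem:c0}, and Lemma \ref{lem:halt} with $\zeta=1$.
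\end{proof}

\section{Reading the Noise}\label{sec:noise}

From now on runs are autonomous. We want the painter to extract information from $w$, and the same information on every input. This needs care, since the input affects every detail of the run. Our method is to use the ratio of $c^+$ to $c^-$ inside a long cell as an analog register. Far from the ends of the cell, a move acts on the register by a map which depends only on $w$.

\subsection{Analog Modes}

For a right-moving mode $c$, call the blank and the left-moving symbols \emph{fresh}. For a left-moving mode, the right-moving symbols are fresh. The fresh symbols form an initial or final segment of $\Sigma$. So the fresh part $\Gamma(\tau)_\fr$ depends only on $\tau_\fr$, and equals $\kappa_c\tau_\fr$ to first order, where $\kappa_c$ is $1/(e\alpha)$ or $1/\alpha$. Let $v_c(u)$ be the mass which $u$ gives to positive fresh symbols, minus the mass it gives to negative ones.

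An \emph{analog mode} is a mode of colour $0$ with bias
\[
b_c(\pi) = \varphi_c\big(\alpha\,v_c(\pi)/(\kappa_ch)\big)\,,
\]
where $\varphi_c: \mathbb{R} \to [-1,1]$ is one of the following functions. Let $\sat$ be smooth, odd, nondecreasing and computable, equal to the identity on $[-0.9,0.9]$ and to $0.99$ on $[1.1,\infty)$. There are six right-moving analog modes, all plain, which we name by letters:
\[
\varphi_{\mathsf O} = \theta\,,\quad
\varphi_{\mathsf C}(v) = \sat(\tfrac32v)\,,\quad
\varphi_{\mathsf P_\pm}(v) = \sat(4v\mp1)\,,\quad
\varphi_{\mathsf R_\pm}(v) = \sat(\tfrac32v\mp\tfrac14)\,.
\]
Each bounces into the same left-moving analog mode $\lambda$, for which $\varphi_\lambda$ is smooth, is the identity on $[-0.995,0.995]$, and is eventually constant. Let $\mathcal{U}$ be the set of distributions which give colour $0$ mass at least $49/50$.

\begin{lemma}\label{lem:stationary}
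For each analog mode $c$ and $u \in \mathcal{U}$ there is a stationary configuration in which the head drifts in mode $c$, the tape ahead tends geometrically to $u$, and the tape behind has a constant value $F_c(u) \in \mathcal{U}$. The difference $F_c(u)-c[\varphi_c(v_c(u))]$ is $O(h)$, and so is its Lipschitz constant in $(u,\theta)$.
\end{lemma}
\begin{proof}
Say $c$ moves right. Consider readings with $\tau(c) \ge 1-2h$ and mass at most $0.04h$ outside colour $0$. Their images under $\Gamma$ lie in a convex set $\cK$ near which $f = c[b_c]$ and $g = g_c$, so Lemma \ref{lem:c1} applies. Put
\[
\rho = (1-\alpha)\tau+\alpha f(\Gamma(\tau))+E_1(\tau,\theta)\,, \qquad \delta = g_c+E_2(\tau,\theta)\,.
\]
Set $\tau_i=\rho$ for $i<0$, and $\tau_i = u+(\delta_L/\delta_R)^i(\rho-u)$ for $i>0$. By \eqref{eq:tape} this is stationary exactly when
\begin{equation}\label{eq:stationary}
\tau = \rho+(\delta_R-\delta_L)(u-\rho)\,.
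\end{equation}
The right hand side preserves our set of readings. The paint has no fresh part, and it depends only on $\tau_\fr$, with Lipschitz constant $O(1/h)$. So the right hand side is a contraction for the norm $|\tau_\fr|+h^2|\tau-\tau_\fr|$. We let $F_c(u)$ be the value of $\rho$ at the fixed point.

The fresh part of \eqref{eq:stationary} reads $(1-(1-h)(1-\alpha))\tau_\fr = hu_\fr+O(\eps)$, with a remainder which is $O(\eps)$-Lipschitz in $(\tau,u,\theta)$. Substituting this into the other part shows that $\tau$ is Lipschitz in $(u,\theta)$ with an absolute constant. Hence $\Gamma(\tau)_\fr = (\kappa_ch/\alpha)u_\fr+O(h^2)$, and so $f = c[\varphi_c(v_c(u))]+O(h)$. Finally $\tau=\rho+O(h)$ gives $\rho=f+O(h)$. All of these estimates hold in the Lipschitz norm.
\end{proof}

For a letter $\mathsf A$ let $\Psi_{\mathsf A} = F_\lambda \circ F_{\mathsf A}$ be the map of a round trip, and write $v$ for $v_{\mathsf A}$, which does not depend on the letter. We take $h$ so small that
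\begin{equation}\label{eq:roundtrip}
\Psi_{\mathsf A}(u)-\lambda[\varphi_{\mathsf A}(v(u))] \quad\text{has norm and Lipschitz constant at most } 10^{-4}\,.
\end{equation}
In particular $\Psi_{\mathsf O}$ is a contraction. Let $u_\emptyset$ be its fixed point. For a word $a$ define $u_{a\mathsf A} = \Psi_{\mathsf A}(u_a)$ and $v_a = v(u_a)$. These are continuous functions of $(\theta,w')$ alone. They are computable, being obtained from fixed points of computable contractions.

\subsection{Experiments}

An \emph{experiment} on a word $a$ can be made at the start of a round $n$ such that $3 \mid n$ and $|a| \le \log\log n$. The painter makes one round trip across the last cell for each letter of $\mathsf O^{\lfloor\log n\rfloor}a$. It fetches each letter from the nearby cells in $O(\log n)$ moves. It then walks $\lfloor n/4\rfloor$ cells to the left and back, and enters the last cell in the probe mode.

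\begin{proposition}\label{prop:experiment}
If $|v_a| \ge 0.98$ then the probe observes the sign of $v_a$. Proposition \ref{prop:simulate} continues to hold for as long as every experiment satisfies this condition.
\end{proposition}
\begin{proof}
During the round trips $V$ grows by $O(n^{16}\log^2n)$. By Lemma \ref{lem:end}(b) and \eqref{eq:global} the bounces succeed, within $O(n^8\log^2n)$ of $F$. Let $d = n^{8.25}$ and
\[
I_k = [\,F-n^{15}+kd,\ F-(k+1)d\,]\,.
\]
During the round trips a trace moves by more than $d/10$ with probability $O(n^{-1/3})$. Whenever the head is in $I_0$ it is settled and drifting, and by \eqref{eq:global} its reading lies in the set used in Lemma \ref{lem:stationary}.

\emph{One move.} Suppose that when the head enters $I_0$ in the analog mode $c$, all squares located in $I_k$ are within $\eta$ of some $u \in \mathcal{U}$. We claim that afterwards, until the next entry or the end of the round trips, all squares in $I_{k+1}$ are within
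\begin{equation}\label{eq:track}
C\,(h+\operatorname{Lip}\varphi_c)\,\eta+O(n^{-1/3})
\end{equation}
of $F_c(u)$. Here $C$ denotes absolute constants.

Subtract the stationary configuration of Lemma \ref{lem:stationary} from \eqref{eq:tape}, and iterate along a trace back to the time of entry. The difference at a square is the expectation of three terms:
\begin{itemize}
\item the initial difference, if the trace is never stopped;
\item the difference of the paints, if it is stopped;
\item a source at each step, of size at most $C\,2^{-|Y|}$ times the difference of the errors.
\end{itemize}
The last bound holds because the stationary tape is constant behind the head and converges geometrically ahead of it.

Take the head to be at least $d/5$ inside $I_k$. Let $\omega$ be the largest difference of the readings over the last $4n$ steps. A trace spends at most $2/h$ steps at each value of $Y$ on average. So by Lemma \ref{lem:c1} the sources contribute at most $C\eps\omega/h$ to the difference at the head, up to exponentially small terms. The trace of square $0$ escapes being stopped with probability at most $3h$. So the first term is at most $3h\eta+O(n^{-1/3})$. The second term has no fresh part.

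The fresh parts of the readings therefore differ by at most $3h\eta+C\eps\omega/h+O(n^{-1/3})$ over the last $n$ steps. By \eqref{eq:filter}, the paints differ by at most $C\operatorname{Lip}(\varphi_c)/h$ times this quantity. Altogether the readings now differ by at most
\[
C(h+\operatorname{Lip}\varphi_c)\,\eta + C\eps\omega/h^2 + O(n^{-1/3})\,.
\]
We have $C\eps/h^2 \le 1/2$. Iterating $n$ times, which takes $O(n^2) = o(d)$ steps, removes $\omega$. So the readings and the paints satisfy the bound \eqref{eq:track} whenever the head is $d/4$ inside $I_k$. The trace of a square in $I_{k+1}$ comes near the head only at such times, except with probability $O(n^{-1/3})$. The same three terms then prove the claim.

\emph{All moves.} Start with $u = u_\emptyset$ and $\eta=2$. As $\varphi_{\mathsf O}$ is constant and $h$ is small, each letter $\mathsf O$ halves the error, up to $O(n^{-1/3})$. Each other letter multiplies it by an absolute constant. After all $k = O(\log n)$ moves, the squares in $I_k$ are within $o(1)$ of $u_a$.

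\emph{The probe.} During the walk $V$ grows by an amount of order $n^{17}$. So traces spread over a distance of order $n^{8.5}$, which is much larger than $kd$. Consider a trace which ends to the right of $F-n^{14}$, and its position at the end of the round trips. By Lemma \ref{lem:trace}(ii), with probability $1-o(1)$ it was in $I_k$ or to the right of $F+d$. In the second case it is non-blank with probability at most $5\beta+o(1)$, by Lemma \ref{lem:end}(a).

The distribution $u_a$ gives the wrong sign mass at most $0.01$, and the probe paints no left-moving symbols. So the detector of the wrong sign is quiet in this range. Further left the detector of $\Box$ is quiet. Within $d$ of $F$ each of the two cases has probability $\frac12-o(1)$. There, by Lemma \ref{lem:trace}(iv), the detectors of $\Box$ and of the correct sign are both loud. The push trigger is still quiet, by Lemma \ref{lem:end}(c). So the head settles in the correct push mode.

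By Lemma \ref{lem:end}(c) and (d) this push passes the whole end zone, and advances $F$ by $O(n^{13})$. The moves of the experiment are counted in the work phase. The proof of \eqref{eq:sizes} is therefore unaffected.
\end{proof}

\section{Volume and Algorithmic Probability}\label{sec:volume}

\subsection{From Measurements to Programs}

A \emph{query} is a pair $(a,k)$. It is \emph{decisive}, with answer $\pm$, if $\pm v_{a\mathsf C^k} > 1/2$. In that case $\pm v_{a\mathsf C^{k+2}} \ge 0.98$ by \eqref{eq:roundtrip}. So the painter can obtain the answer by waiting for a late enough round and making an experiment. If $|v_a| \ge 0.01$ and $k \ge 10$, then the query is decisive and its answer is the sign of $v_a$.

Fix $w'$. Call a word \emph{linear} at $\theta$ if it does not contain $\mathsf O$, and every argument of $\sat$ along it lies in $[-0.9,0.9]$. If $a$ is linear and $(a,k)$ is not decisive then $a\mathsf C^k$ is linear, because the letter $\mathsf C$ preserves the condition $|v|>1/2$.

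\begin{lemma}\label{lem:expand}
If $a$ is linear at both $\theta<\theta'$, then
\[
\tfrac12\,(1.4)^{|a|}\,(\theta'-\theta) \le v_a(\theta')-v_a(\theta) \le 2\cdot5^{|a|}\,(\theta'-\theta)\,.
\]
\end{lemma}
\begin{proof}
Write $\Delta$ for differences between the two parameters. By \eqref{eq:roundtrip} the claim holds for the empty word, together with $|\Delta u| \le 2\Delta v$ and $\Delta\theta \le 2\Delta v$. Under these two inequalities, a letter multiplies $\Delta v$ by its slope, which is $3/2$ or $4$, up to an error $4\cdot10^{-4}$. Both inequalities are preserved.
\end{proof}

We now fix the painter once and for all. Its simulated machine reads a word $\pe = e_1e_2\cdots$ in the signs $\pm$, where $e_{j+1}$ is the answer to $(\mathsf P_{e_1}\cdots\mathsf P_{e_j},10)$. It stops when $\pe$ is a complete program in a fixed prefix-free language. It then runs that program on $(\pe,x)$, and allows it to make further queries.

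The answers to queries are far from uniformly distributed. But their distribution is computable, and the program $\pe$ can correct for it. Let $W'_\zeta \subseteq W'$ be the polytope on which both tuples $(H_y,y)$ satisfy the hypothesis of Lemma \ref{lem:halt}.

\begin{proposition}\label{prop:oracle}
Let $\zeta=2^{-m}$ with $m \ge 0$ an integer, and let $(\theta,w')$ be uniform on $[-\frac12,\frac12]\times W'_\zeta$. There is an event of probability at least $c\,(m+1)^{-C}$, and on it a uniformly distributed sequence $\omega \in \{0,1\}^{\mathbb N}$, such that the code \eqref{eq:param} simulates $\mathcal{O}^\omega$ on every input.
\end{proposition}
\begin{proof}
Let $\pe$ be any program, and write $a_j = \mathsf P_{e_1}\cdots\mathsf P_{e_j}$ and $a = a_{|\pe|}$. Let $\Theta$ be the event that $e_{j+1}v_{a_j} \in (\frac18,\frac38)$ for all $j<|\pe|$, and $|v_a|<\frac13$. On $\Theta$ the machine reads $\pe$.

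Fix $w'$. By induction, using Lemma \ref{lem:expand}, the first $j$ conditions define an interval of $\theta$ on which $v_{a_j}$ is increasing and takes every value in $[-0.49,0.49]$. By the upper bound in that lemma, $\Theta$ has probability at least $5^{-|\pe|}/3$.

On $\Theta$ define signs $z_1,z_2,\ldots$ by letting $z_{j+1}$ be the answer to
\[
(a\,\mathsf R_{z_1}\cdots\mathsf R_{z_j},\ k_j)\,, \qquad k_j = 10(j+|\pe|+2)\,.
\]
An answer $\pm$ implies $\pm v \ge -0.01$. So the value of the register stays in $(-\frac13,\frac13)$, and all these words are linear. (The use of a slope below $2$ to tolerate an imprecise comparison is the idea of the $\beta$-encoder \cite{DDGV}.)

Apply Lemma \ref{lem:expand}. The values of $\theta$ with given $z_1,\ldots,z_j$ form a set of diameter at most $2(1.4)^{-j}$. Those among them for which the next query is not decisive form a set of diameter at most $2(1.4)^{-k_j}$. Summing over the $2^j$ choices of signs and over $j$, the event $\Theta^* \subseteq \Theta$ that all the queries are decisive has probability at least $5^{-|\pe|}/6$.

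Let $\nu$ be the law of $z$ conditional on $\Theta^*$. It has no atoms, by the first diameter bound. It is also computable. Indeed each finite stage is defined by strict inequalities between computable functions, equality has probability zero by Lemma \ref{lem:expand}, and the probability lost at later stages has the explicit bound above. The distribution function of $\nu$, for the lexicographic order, is therefore computable and carries $\nu$ to Lebesgue measure on $[0,1]$; this is the transformation of Zvonkin and Levin \cite{ZL}. Let $\omega$ be the binary expansion of its value at $z$. Almost surely, each bit of $\omega$ can be computed from finitely many of the $z_j$.

All of this is computable from $\pe$, $m$ and a finite description of the construction. We now choose $\pe$ to be the program which contains $m$ and that description, computes $\omega$ using its first argument as the value of $\pe$, and runs $\mathcal{O}^\omega$ on its second argument. Then $|\pe| = O(\log(m+2))$. On $\Theta^*$ every query is decisive, and its answer does not depend on $x$. The result follows from Proposition \ref{prop:experiment}.
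\end{proof}

\subsection{The Volume of a Program}

\begin{theorem}\label{thm:volume}
Let $\Sigma$ be sufficiently large, let $Q$ be sufficiently large in terms of $\Sigma$, and let $n_*$ be sufficiently large in terms of both. There are $c,C>0$ such that
\[
c\,\Sol(\cD) \le \vol(W_\cD) \le C\,\Sol(\cD)
\]
for every set $\cD$ of labelled inputs, finite or infinite. Moreover, for every Turing machine $M$ there is an open subset of $W$, of volume at least $c\,2^{-K(M)}$, each point of which simulates $M$ with polynomial slowdown.
\end{theorem}
\begin{proof}
The construction allows unused symbols and spare states, so it can be carried out in $W$. For fixed $\theta$ the map \eqref{eq:param} multiplies volumes by $r^{\dim W}$. Hence for measurable $B \subseteq W$
\begin{equation}\label{eq:push}
\vol(B) \ge r^{\dim W}\vol(W'_\zeta)\,\Pr[w \in B]\,.
\end{equation}
Apply Proposition \ref{prop:oracle} with $\zeta=1$. On the event given there, the verdicts of $w$ are the outputs of $\mathcal{O}^\omega$, by Lemmas \ref{lem:c0} and \ref{lem:halt}. This proves the lower bound.

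There is a word of length $K(M)+O(1)$ such that $\mathcal{O}^\omega$ simulates $M$, reading no further bits, whenever $\omega$ begins with that word. At a parameter where this happens the run makes finitely many queries, all decisive and none depending on $x$. Nearby parameters give the same answers. This yields the open set.

For the upper bound, an oracle machine can use its oracle to sample $w$ uniformly, and compute $p_t(y|x,w)$ to any precision. This polynomial in $w$ takes values in $\{0,1\}$ at the vertices, so almost surely it differs from $1/2$ for all $t,x,y$. The machine can therefore output the verdict of $w$ whenever there is one. Now use the universality of $\mathcal{O}$.
\end{proof}

\begin{corollary}[Invariance]\label{cor:invariance}
Take two such code spaces, with a common large padding constant, and on each a prior density bounded above and away from zero. The logarithms of the prior probabilities of $W_\cD$ in the two spaces differ by at most a constant independent of $\cD$.
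\end{corollary}

\subsection{Free Energy}

We return to the statistical model of \cite[\S 2.2]{MT}. In this subsection $n$ is the sample size. Inputs are drawn from a distribution $q(x)$ with support $I$, and the label $y(x)$ is observed correctly with probability $1-\mu/2$, where $0<\mu<1$. The model assigns to the correct label the probability $(1-\mu)\,p(y(x)|x,w)+\mu/2$.

We remove the time cutoff by taking $p(y|x,w) = \liminf_t p_t(y|x,w)$ when the verdict is $y$, and $p(y|x,w)=0$ otherwise. Write $q_\mu$ and $p_\mu$ for the true and modelled laws of the observed label. The normalised free energy is
\[
F^0_n = -\log\int_W\prod_{i=1}^n\frac{p_\mu(y_i|x_i,w)}{q_\mu(y_i|x_i)}\,dw\,.
\]

\begin{theorem}\label{thm:free}
Let $W$ be as in Theorem \ref{thm:volume} and let $\eta>0$. There is a constant $C$, independent of $q(x)$ and of the target function, such that the following hold for $\cD = \{(x,y(x)) : x \in I\}$. For every $n \ge 3$, with probability at least $1-\eta$,
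\[
F^0_n \le -\log\Sol(\cD) + (|\Sigma|+|Q|)\log n + C\log\log n + C\,.
\]
If $I$ is finite and $n \ge C\,|I|/\min_{x\in I} q(x)^2$, then with probability at least $1-\eta$,
\[
F^0_n \ge -\log\Sol(\cD) - C\,.
\]
\end{theorem}
\begin{proof}
Take $m = \lceil\frac12\log_2n\rceil$ in Proposition \ref{prop:oracle}. A tuple has $|\Sigma|+|Q|$ coordinates, so $\vol(W'_\zeta) \ge c\,n^{-|\Sigma|-|Q|}$. Let $B$ be the set of codes with $1-p(y(x)|x,w) \le C\zeta$ for all $x \in I$. By Lemma \ref{lem:halt} and \eqref{eq:push},
\[
\vol(B) \ge c\,n^{-|\Sigma|-|Q|}(\log n)^{-C}\,\Sol(\cD)\,.
\]
For $w \in B$, the random variable $\log(q_\mu/p_\mu)$ has mean and second moment $O(1/n)$. By Jensen's inequality, $F_n^0+\log\vol(B)$ is at most the sum over the sample of the average of this variable over $B$. The sum has bounded mean and variance. Chebyshev's inequality gives the first claim.

For the second, let $\mathcal{E}$ be the event that each pair $(x,y(x))$ occurs in the sample with frequency at least $q(x)/2$. Put $\gamma = \exp(-n(1-\mu)^2\min_xq(x)^2/2)$. By Hoeffding's inequality $\mathcal{E}$ fails with probability at most $|I|\gamma$. A code outside $W_\cD$ has $p(y(x)|x,w)=0$ for some $x$, so it gives $\mathcal{E}$ probability at most $\gamma$. Therefore
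\[
\E\big[1_{\mathcal{E}}\,e^{-F^0_n}\big] = \int_W\Pr\nolimits_w[\mathcal{E}]\,dw \le \vol(W_\cD)+\gamma\,.
\]
Using the oracle as a lookup table shows that $\Sol(\cD) \ge c\,2^{-|I|}$. So the right hand side is at most $C\,\Sol(\cD)$, and Markov's inequality completes the proof.
\end{proof}

\begin{remark}
For finite $I$ the upper bound also holds for the original model with any sufficiently large cutoff, depending on $\cD$ and $n$. Indeed, by Lemma \ref{lem:halt}, at least half of the measure counted above has by then reached accuracy $C\zeta$.
\end{remark}

\section{Conclusion}

The staged pseudo-UTM is not universal as a discrete machine, since it simulates only finitely many transition tables. We have shown that its smooth relaxation is universal, both as a model of reliable computation and as a method of induction.

This adds a global picture to the local one of \cite{MT}. Near a classical solution, simplicity is measured by the rate at which volume shrinks as the error tends to zero. For all but finitely many languages a given $W$ has no classical solution. Every computable language is still learned, and its simplicity is again measured by volume. In Theorem \ref{thm:free} the coefficient of $\log n$ is the same for all targets, and the complexity of the program appears in the term of constant order. This supports the expectation in \cite[\S 2.4]{MT} that the lower order terms of the free energy matter for program synthesis.

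\begin{thebibliography}{99}
\setlength{\itemsep}{1pt}
\bibitem{AC} E.~Asarin and P.~Collins. Noisy Turing machines. \emph{ICALP}, 2005.
\bibitem{Bus} L.~Bushnaq. Proof idea: SLT to AIT. AI Alignment Forum, 2025.
\bibitem{CS} J.~Cabessa and Y.~Strozecki. Refined Kolmogorov complexity of analog, evolving and stochastic recurrent neural networks. arXiv:2309.17032.
\bibitem{CG} I.~\c{C}apuni and P.~G\'acs. A reliable Turing machine. arXiv:2112.02152.
\bibitem{CM} J.~Clift and D.~Murfet. Derivatives of Turing machines in linear logic. arXiv:1805.11813.
\bibitem{CMW} J.~Clift, D.~Murfet and J.~Wallbridge. Geometry of program synthesis. arXiv:2103.16080.
\bibitem{DDGV} I.~Daubechies, R.~DeVore, C.~S.~G\"unt\"urk and V.~Vaishampayan. A/D conversion with imperfect quantizers. \emph{IEEE Trans. Inform. Theory} 52, 2006.
\bibitem{MT} D.~Murfet and W.~Troiani. Programs as singularities. arXiv:2504.08075.
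\bibitem{Mus} T.~Musat. Minimum neural weight norm = Kolmogorov complexity. arXiv:2605.10878.
\bibitem{SS} H.~Siegelmann and E.~Sontag. Analog computation via neural networks. \emph{Theoret. Comput. Sci.} 131, 1994.
\bibitem{SSMT} B.~Snikkers, R.~Salazar, D.~Murfet and W.~Troiani. Interpretability for Turing machines. arXiv:2609.04661.
\bibitem{Sol} R.~Solomonoff. A formal theory of inductive inference. \emph{Information and Control} 7, 1964.
\bibitem{TM} W.~Troiani and D.~Murfet. Solomonoff induction and singular integrals. arXiv:2609.01666.
\bibitem{vN} J.~von Neumann. Probabilistic logics and the synthesis of reliable organisms from unreliable components. In \emph{Automata Studies}, Princeton, 1956.
\bibitem{ZL} A.~Zvonkin and L.~Levin. The complexity of finite objects and the development of the concepts of information and randomness by means of the theory of algorithms. \emph{Russian Math. Surveys} 25, 1970.
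\end{thebibliography}

\appendix

\section{Frequently Asked Questions}

\subsection{Is the ball centred at an ordinary Turing machine?}

No. The code $w_\theta$ uses randomness on purpose, both to fill its urn and to move the head. We do not know whether a full neighbourhood of a vertex of $W$ can be reliable in the sense of Theorem \ref{thm:threshold}.

\subsection{Why are the inputs encoded?}

The tape diffuses from the first step, so a long input is blurred before the head reaches it. The repetition code depends only on the length of the input and on $n_*$. It contains no information about the target function. We have not tried to optimise its exponent, or any other constant.

\subsection{Which conventions are used?}

We use the lexicographic order of the tuples from \cite[Appendix C]{MT}, and Lemma \ref{lem:halt} uses our choice to list the output states last. Corollary \ref{cor:invariance} compares staged pseudo-UTMs of different sizes, with different priors. We make no claim about other designs of universal machine.

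\subsection{Why is the verdict the first output?}

A general code may change its mind, and its eventual output need not be computable from $w$. The convention is needed only for the upper bound on volume and the lower bound on free energy. The codes that we construct never change their verdict.

\end{document}
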